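# The Price of Discovering Discrete Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover, from random samples, the group of coordinate permutations that leaves an unknown function invariant. We show that this task reduces to learning the function, and even to testing one candidate permutation, whenever the learner or test works through statistical queries, as noisy gradient descent does. The reduction covers every subgroup of $S_n$ and needs no feature space, genericity assumption or bound on the index. If the group has $r$ nontrivial orbits on the coordinates, a sufficiently accurate learner of polynomial cost yields the group from $n^{O(r)}$ samples in time $n^{O(r)}\exp(\log^{O(1)}n)$. Thus polynomially many samples and quasi-polynomial time suffice for all transitive groups and all locally symmetric, dihedral and cyclic groups. The dependence on $r$ is optimal under a subexponential Ring-LWE assumption. Even for cyclic groups, algorithms running in time $2^{n^{c}}$, for a small constant $c$, need $n^{\Omega(r)}$ samples, although polynomially many suffice with unlimited time. Our main tool is a stable equivariant lift of any irreducible representation to a permutation action of polynomial size.

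## 1 Introduction

Many prediction tasks are unchanged when certain inputs are permuted. A model that is told the relevant subgroup of $S_n$ can share weights and learn from less data. In scientific applications the subgroup is often unknown, and finding it may matter more than the predictions.

Karjol et al. (2024) proposed a common architecture for three families of subgroups: the symmetric, dihedral and cyclic groups $S_\mathcal I,D_\mathcal I,\mathbb Z_\mathcal I$ on an unknown index set $\mathcal I$. They search these families with a bandit algorithm, whose guarantee assumes that the expected loss is linear in an encoding of the group. Behind their work lies a general question. When can an *arbitrary* subgroup of $S_n$ be recovered efficiently from data, and at what cost?

Some condition on the target is unavoidable. The symmetry group of a parity function reveals its support up to complement, and parities are exponentially hard for statistical query (SQ) algorithms (Kearns, 1998). The natural condition is that the target can be learned. It is not obvious that this helps. A learned model is an arbitrary circuit that is only approximately invariant. It lets us check one permutation, but there are $n!$ to check.

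We prove that learnability does suffice, at a price governed by the number $r$ of nontrivial orbits of the group.

### 1.1 Contributions

- We convert any SQ invariance test, and hence any SQ learner, into a symmetry discovery algorithm (Theorem 2, Corollary 1). From a test of polynomial cost we obtain the group with $n^{O(r)}$ samples and a further quasi-polynomial factor in time. The three families above have $r=1$. For arbitrary subgroups the total cost is at most $\exp O(\sqrt{n\log n})$.
- When the function can be evaluated, a single algorithm achieves these bounds provided only that such a learner *exists* (Corollary 2).
- We prove a matching lower bound of $n^{\Omega(r)}$ samples under Ring-LWE (Theorem 3). With many orbits, discovering the symmetry of a function can therefore take time $2^{n^{\Omega(1)}}$ even though learning it takes polynomial time.

### 1.2 Related Work

#### 1.2.1 Group Equivariance

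Architectures for a known group include those of Cohen and Welling (2016) and Zaheer et al. (2017). Abbe and Boix-Adserà (2022) bound what gradient descent can learn by the variance of a query over a group orbit, in the tradition of Blum et al. (1994). Our Lemma 4 runs this argument in reverse: a successful algorithm must ask a query of large variance. The idea that gradients of an overly symmetric model reveal the broken symmetry appears in Smidt et al. (2021).

#### 1.2.2 Discrete Groups

We use the string isomorphism algorithm of Babai (2016). Lemma 6 adapts the Fourier search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) to a subgroup chain. Lemma 2 follows the classical Clifford-theoretic reduction to simple groups, used for a different geometric problem by Green (2020). Its quantitative input comes from Larsen and Shalev (2008) and Guralnick, Larsen and Tiep (2017, 2019). A connection between hidden dihedral subgroups and lattice problems was found by Regev (2004), in a quantum setting.

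#### 1.2.3 Automatic Symmetry Discovery

Methods such as those of Benton et al. (2020) and Yang et al. (2023) are supported mainly by experiments. Ensign et al. (2020) and Hagemeyer (2022) give worst-case hardness results. Soleymani et al. (2025) test a *given* symmetry.

The closest guarantees are those of Soleymani et al. (2026) for regression and Tahmasebi and Weber (2026) for dynamical systems. They recover an unknown subgroup over a finite-dimensional feature space by rejection sampling, in time polynomial in its index. This is efficient for small index, but a cyclic or dihedral group $\mathbb Z_\mathcal I$ or $D_\mathcal I$ has index at least $(n-1)!/2$ in $S_n$. Our bounds involve neither the index nor a feature space.

## 2 Proposed Method

### 2.1 Mathematical Preliminaries

The group $S_n$, with $n\ge2$, acts on $x\in[0,1]^n$ by $(gx)_{g(i)}=x_i$, and on labelled points $z=(x,y)$ by $gz=(gx,y)$. If $z\sim P$, the law $gP$ of $gz$ is a *relabelling* of $P$. Groups are specified by generators, and all implied constants are absolute.

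**Definition 2.1.** Let $\mathrm{Sym}(P)=\{g:gP=P\}$. For $G\le S_n$, let $r(G)$ be the number of orbits of $G$ on $[n]$ with more than one point. For $r\ge1$ put
$$\Gamma_r=\min\{n^r,\ \exp\sqrt{n\ln n}\}.$$

**Definition 2.2.** Fix an $S_n$-invariant pseudometric $\mathrm{dist}$ on the relabellings of $P$. A permutation $g$ is an *$\epsilon$-symmetry* of $P$ if $\mathrm{dist}(gP,P)\le\epsilon$. The *gap* of $P$ is the minimum of $\mathrm{dist}(gP,P)$ over $g\notin\mathrm{Sym}(P)$.

**Definition 2.3.** $P$ is *$B$-regular* if $\int(dP/dR)^2\,dR\le B$ for some $S_n$-invariant probability measure $R$. The algorithm need not know $R$.

The main example is regression. Here $x$ follows an exchangeable law $\mu$, and $y\in\{\pm1\}$ has conditional mean $f(x)$. Labels in $[-1,1]$ reduce to this case by random rounding. This distribution $P_f$ is $2$-regular, and its symmetry group is $\mathrm{Sym}(f)=\{g:f\circ g=f\text{ a.e.}\}$. We take $\mathrm{dist}(P_f,P_{f'})=\|f-f'\|$, the norm of $L^2(\mu)$.

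**Definition 2.4.** An *SQ algorithm of cost $T$* is a randomized algorithm that halts within $T$ steps and accesses the data only as follows. It submits a function $\varphi(z)\in[-1,1]$, computable in $T$ steps, and receives $\mathbb E\varphi$ up to an adversarial error $1/T$.

**Definition 2.5.** An *$\epsilon$-test for $P$* is an SQ algorithm with input $g\in S_n$ that, with probability at least $2/3$,

- accepts, under every distribution $P'$ with $gP'=P'$;
- rejects, under every relabelling $P'$ of $P$ for which $g$ is not an $\epsilon$-symmetry.

An *$\epsilon$-learner for $f$* is an SQ algorithm that, under every relabelling $P_{f'}$ of $P_f$, outputs with probability at least $2/3$ a circuit $\hat f$ with $\|\hat f-f'\|\le\epsilon$.

Running times count exact arithmetic operations, with diagonalization of a normal matrix as a primitive of polynomial cost.

### 2.2 Problem statement

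We are given independent samples from $P$, together with a test or a learner. The goal is to output generators of $\mathrm{Sym}(P)$. If the gap is too small for this, we ask for groups that contain the exact symmetries and consist of approximate ones.

### 2.3 Proposed framework

We start from $H=S_n$ and repeatedly pass to a proper subgroup that retains all true symmetries in $H$. The data will supply a noisy vector, in a small representation of $H$, whose exact value is fixed by these symmetries. Our first result turns this vector into a function on a small set, where the noise can be rounded away.

**Theorem 1 (Permutation lift).** *Let $H\le S_n$ with $r(H)\le r$, and let $\pi$ be a nontrivial irreducible unitary representation of $H$ on $V=\mathbb C^d$. There are an $H$-set $\Omega$ with $|\Omega|\le(nd)^{O(1)}$ and a map $\rho:V\to\mathbb C^\Omega$ such that:*

- *a) $\rho(\pi(h)v)(h\omega)=\rho(v)(\omega)$ for all $h,v,\omega$;*
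- *b) $\rho(v)$ sums to zero on every $H$-orbit in $\Omega$;*
- *c) $\|\rho(v)\|_\infty\ge\|v\|^2/(nd)^{O(1)}$ if $\|v\|\le1$;*
- *d) $\|\rho(v)-\rho(v')\|_\infty\le(\Gamma_rd)^{O(1)}\|v-v'\|$ if $\|v\|,\|v'\|\le2$.*

*Given a procedure that evaluates $\pi$, both $\Omega$ and $\rho$ are computable in time $\exp(\log^{O(1)}(nd))$.*

*Proof. (Sketch)* We split $V$ into blocks permuted by $H$, so that the matrices on a block have an invariant spanning set of polynomial size. If the blocks have dimension at least two, $\rho$ consists of the corresponding quadratic forms. If they are lines, $\rho$ must read phases. The required precision is then the order of a linear character, which we bound in terms of $r$.

The main result follows.

**Theorem 2 (Testing implies discovery).** *There is an algorithm that, given $r$, $B$ and an $\epsilon$-test of cost $T$ for a $B$-regular distribution $P$, uses*
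$$(\Gamma_rTB)^{O(1)}\ \text{ samples}\qquad\text{and}\qquad\Gamma_r^{O(1)}\exp\big(\log^{O(1)}(nTB)\big)\ \text{ time},$$
*and with probability at least $0.99$ outputs a list of subgroups of $S_n$ such that:*

- *a) every listed group consists of $2\epsilon$-symmetries of $P$;*
- *b) every $G\le\mathrm{Sym}(P)$ with $r(G)\le r$ is contained in a listed group.*

*In particular, if the gap exceeds $2\epsilon$ and $r(\mathrm{Sym}(P))\le r$, the largest listed group is $\mathrm{Sym}(P)$.*

*Proof. (Sketch)* Run the test on data augmented by the current group $H$. If $H$ is too large, some query $\varphi$ gives a function $\psi(h)=\mathbb E_P\,\varphi(hz)$ with noticeable variance on $H$. Regularity forces $\psi$ to have a large Fourier coefficient at a nontrivial representation of small dimension, which we can find. The columns of that coefficient are fixed by $\mathrm{Sym}(P)\cap H$. Theorem 1 converts an estimated column into a subset of $\Omega$, whose stabilizer is the next group.

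**Corollary 1 (Learning implies discovery).** *An $(\epsilon/4)$-learner for $f$ of cost $T$ yields an $\epsilon$-test for $P_f$ of cost $O(T+n+\epsilon^{-2})$. Hence, if $f$ has gap at least $\gamma\ge n^{-O(1)}$ and a $(\gamma/10)$-learner of polynomial cost, then $\mathrm{Sym}(f)$ can be found from $n^{O(r)}$ samples in time $n^{O(r)}\exp(\log^{O(1)}n)$, for any given $r\ge\max\{1,r(\mathrm{Sym}(f))\}$.*

**Remark 1.** Consider a fully connected network of polynomial size with i.i.d. initial weights in each layer. Train it for polynomially many steps on population gradients, with per-example gradients clipped coordinatewise and with added Gaussian noise of inverse-polynomial variance. If it reaches error $\epsilon$ on the single target $f$ with probability $0.9$, it gives an $\epsilon$-learner of polynomial cost (Section B.4). So Corollary 1 applies to every function that such training can learn.

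**Corollary 2 (No learner needs to be supplied).** *Suppose $f$ can be evaluated and $\mu$ can be sampled. Suppose also that there exists an $\epsilon$-test for $P_f$ making $T$ queries of tolerance $1/T$, with no restriction on its running time. Then the conclusions and bounds of Theorem 2 are achieved without access to that test.*

### 2.4 Algorithm for discovering symmetries

The current group may have many more orbits than the group we seek. To prevent this we guess a *seed* $\mathcal I$ containing one point of each nontrivial orbit of the target, and we fix every coordinate that $H$ cannot reach from $\mathcal I$.

> **Algorithm 1: Subgroup descent**
>
> Set $\eta=1/(48T^3)$ and $\theta=\eta^2/B$. The seeds are all $\mathcal I\subseteq[n]$ with $|\mathcal I|\le r$. If $\Gamma_r<n^r$, use only $\mathcal I=[n]$. For each seed:
>
> 1. Set $H\leftarrow S_n$.
> 2. While $H$ moves a point outside $H\mathcal I$, replace $H$ by its pointwise stabilizer of $[n]\setminus H\mathcal I$.
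> 3. Repeat $\lceil10n/\eta\rceil$ times:
>    - Run the test on a uniform $g\in H$, using $H$-augmented data. Pick one of its queries $\varphi$ at random (Lemma 4).
>    - List the representations at which $\psi(h)=\mathbb E_P\,\varphi(hz)$ has large Fourier weight, using threshold $\theta$ (Lemma 6).
>    - If a nontrivial one is listed, use it to shrink $H$ (Lemma 7) and return to step 2.
> 4. Add $H$ to the output list.

## 3 Discussion

We now show that the factor $n^{O(r)}$ is inherent.

Let $k$ be prime, let $p_1,\dots,p_r$ be the first $r$ primes above $k$, and put
$$Q=p_1\cdots p_r,\qquad\mathcal R=\mathbb Z_Q[X]/(1+X+\dots+X^{k-1}).$$
We identify $\mathcal R$ with $\mathbb Z_Q^k$ modulo constant vectors. The following is a subexponential hardness assumption for search Ring-LWE (Lyubashevsky et al., 2013). Allowing arbitrary bounded errors, rather than Gaussian ones, only weakens the assumption.

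**Assumption 1.** There are constants $0<c\le1/2$ and $C>0$ such that, for large $k$ and $r\le k^c$, no algorithm of running time $2^{k^c}$ solves the following problem with probability $1/2$. Given uniform $a_1,\dots,a_{k^2}\in\mathcal R$ and $b_i=a_is+e_i$, where $s\in\mathcal R$ and the integer vectors $e_i\in[-k^C,k^C]^k$ are arbitrary, find $s$.

**Theorem 3 (The price is necessary).** *Let $k$ be a large prime and $2C+2\le r\le k^c$. There are $n\in[k^2,k^3]$ and a family of functions $f_{a,s}:[0,1]^n\to[-1,1]$, indexed by a public key $a$ and a secret $s$, with the following properties for uniform $\mu$.*

- *a) $\mathrm{Sym}(f_{a,s})$ is generated by one permutation with $r$ cycles of distinct lengths, and the gap is at least $n^{-2}$.*
- *b) There is an $\epsilon$-learner of cost $(n/\epsilon)^{O(1)}$ that is given only $a$.*
- *c) Under Assumption 1, no algorithm that is given $a$, draws $n^{r/6}$ samples and runs in time $2^{n^{c/4}}$ outputs $\mathrm{Sym}(f_{a,s})$ with probability $2/3$ throughout the family.*

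*Proof. (Sketch)* The secret sets the phases of a list of cosines. Approximate phases suffice for prediction, and a Ring-LWE instance supplies them accurately enough to simulate the samples. The symmetry group determines the phases exactly.

**A statistical–computational gap:** With unlimited time, polynomially many samples suffice for this family. Learn $\hat f$ to accuracy $\gamma/5$, where $\gamma=n^{-2}$, and list all $g$ with $\|\hat f\circ g-\hat f\|\le\gamma/2$. For efficient algorithms, Corollary 1 and Theorem 3 give $n^{\Theta(r)}$. The hard groups are of the type covered by Corollary 1 of Karjol et al. (2024), so having a compact architecture for a group does not make it easy to discover.

**Running time:** For a graph on $[n]$, let $f(x)$ indicate whether the positions of the two largest coordinates are adjacent. This function is easy to learn, has gap at least $1/n$, and has the graph's automorphism group as its symmetry group. A disjoint union of two connected vertex-transitive graphs has $r\le2$. Polynomial time in Corollary 1 would therefore give a polynomial-time isomorphism test for vertex-transitive graphs, and we know of none.

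**The role of the test:** Suppose an SQ discovery algorithm always returns a group containing the true symmetries, and returns only $\epsilon$-symmetries on relabellings of $P$. Checking whether $g$ lies in its output is then an $\epsilon$-test. So the hypothesis of Theorem 2 is necessary for any method of this kind.

## 4 Limitations and Conclusion

For SQ methods, discovering a permutation symmetry costs polynomially more data than learning when the number of nontrivial orbits is bounded. In general the overhead is $n^{O(r)}$, and under Assumption 1 this is tight for $r$ up to a fixed power of $n$.

The results are theoretical and the exponents are large. Theorem 1 depends on the classification of finite simple groups. We have not analysed the bit complexity of the linear algebra, and learners that cannot be simulated by statistical queries are not covered.

# Supplementary Materials

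Section A works through an example. Section B contains the complete proofs.

## A Illustration

Let $n=2m\ge6$, let $\mu$ be uniform, and let
$$f(x)=\frac1{2m}\sum_{i=1}^m x_{2i-1}x_{2i}+\frac12\prod_{i=1}^m\operatorname{sign}(x_{2i-1}-x_{2i}).$$
Its symmetry group $G$ is the transitive subgroup of $S_2\wr S_m$ that reverses an even number of pairs. The product is orthogonal to all polynomials of degree below $m$, so no polynomial fit of such degree identifies $G$.

Two descent steps suffice. For $H=S_n$, the query $y(x_1-\frac12)(x_2-\frac12)$ gives a function $\psi$ that records whether $h^{-1}\{1,2\}$ is a pair. This leads to $H=S_2\wr S_m$. On data augmented by this group, a learner finds the pairs and asks for the correlation of $y$ with the product of signs. The resulting $\psi$ is half the linear character whose kernel is $G$.

## B Complete Proofs

### B.1 Standard tools

For a permutation group, the following tasks take polynomial time (Kantor and Luks, 1990; Seress, 2003):

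- sampling uniformly and testing membership;
- computing point stabilizers in any given action;
- computing a chief series and the simple factors of a nonabelian chief factor;
- identifying an alternating factor explicitly with some $A_t$.

The stabilizer of a subset of an $m$-point domain is computable in time $\exp(\log^{O(1)}m)$ (Babai, 2016).

To decompose a unitary representation, we solve the linear equations for its commutant, split along the eigenspaces of a nonscalar Hermitian solution, and repeat. Equivalence of irreducible representations is also decided by linear equations.

### B.2 Proof of Theorem 1

A *frame* of a Hilbert space is a finite set $F$ of unit vectors with $\sum_{\omega\in F}|\langle w,\omega\rangle|^2\ge\|w\|^2$ for all $w$. Tensor products of frames are frames. By Schur's lemma, the orbit of a unit vector in an irreducible representation is a frame. We give $\mathrm{End}(U)$ the Frobenius inner product. A projective representation on $U$ induces an ordinary one on $\mathrm{End}(U)$ by conjugation.

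**Lemma 1.** *Let $S$ be a nonabelian finite simple group with an irreducible projective unitary representation $U$ of dimension $D\ge2$. Then $|\mathrm{Out}\,S|\le D^{O(1)}$. Moreover, every irreducible submodule $W$ of $\mathrm{End}(U)$ has a nonzero vector fixed by a subgroup of index $D^{O(1)}$. This subgroup can be found among $\exp(\log^{O(1)}(2D))$ explicit candidates.*

*Proof.* We use the classification. Finitely many groups can be absorbed into the constants, and we may assume that $W$ is nontrivial.

**Case 1: $S=A_t$ with $t\ge7$.** Here $|\mathrm{Out}\,S|=2$. The module $W$ lies in the irreducible $S_t$-module of some partition $\lambda$, whose dimension satisfies $t-1\le d_\lambda\le2D^2$. For the diagonal cells $(i,i)$ put $a_i=\lambda_i-i$ and $b_i=\lambda_i'-i$. Larsen and Shalev (2008, Theorem 2.2) show that, uniformly in $\lambda$,
$$\frac{(t-1)!}{\prod_ia_i!\,b_i!}\le d_\lambda^{1+o(1)}.$$

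The diagram of $\lambda$ is built by alternately adding a horizontal strip of $a_i+1$ cells and a vertical strip of $b_i$ cells. Let $t_1,t_2,\dots$ be the nonzero strip sizes. By Pieri's rule and Frobenius reciprocity, the module has a nonzero vector on which $\prod S_{t_i}$ acts by signs. This vector is fixed by $K=\prod A_{t_i}$. If the module splits over $A_t$, its halves are exchanged by an odd permutation normalizing $K$, so both have $K$-fixed vectors.

The displayed bound gives $E:=t!/\prod t_i!\le D^{O(1)}$. Also $E\ge2^{t-\max t_i}$. Hence there are at most $1+\log_2E$ parts, $[S:K]\le E^2$, and there are only $D^{O(1)}$ possible multisets of parts.

**Case 2: $S$ is of Lie type, of rank $\ell$ over $\mathbb F_q$.** We have $|S|\le q^{O(\ell^2)}$ and $|\mathrm{Out}\,S|=O(\ell\log q)$, while $D\ge q^{\Omega(\ell)}$ by Landazuri and Seitz (1974). This bounds $\mathrm{Out}\,S$. It also gives $|S|\le D^{O(\log D)}$, so we can take all subgroups as candidates, each being generated by $\log_2|S|$ elements.

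If $|S|\le D^{O(1)}$, the trivial subgroup works. We may thus assume that $S$ is classical, with natural module of large dimension $m$. Then $U$ lifts to $\mathrm{SL}_m(q)$, $\mathrm{SU}_m(q)$, $\mathrm{Sp}_m(q)$, $\Omega_m(q)$ or, for odd $q$, $\mathrm{Spin}_m(q)$.

Suppose first that $U$ is a representation of $\mathrm{Spin}_m(q)$ not factoring through $\Omega_m(q)$. Let $D_m$ be the least degree of such a representation, over all types of quadratic form. The group contains $\mathbb F_q^{m-2}\rtimes\mathrm{Spin}_{m-2}(q)$. The subgroup $\mathbb F_q^{m-2}$ acts nontrivially on $U$, since its conjugates generate the group. Each of its nontrivial characters has at least $q^{m-4}$ conjugates under $\mathrm{Spin}_{m-2}(q)$. Each is also fixed by a subgroup $\mathrm{Spin}_{m-4}(q)$, which contains the kernel of the covering. Counting weight spaces gives $D_m\ge q^{m-4}D_{m-4}$ for large $m$. So $D\ge q^{\Omega(m^2)}$ and $|S|\le D^{O(1)}$.

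In the remaining cases we use the level bounds of Guralnick, Larsen and Tiep (2017, Theorem 1.2; 2019, Theorem 1.5 and Lemma 3.4). For large $m$ they imply that the character of $U$ is a constituent of a product $\zeta_1\cdots\zeta_j$ of reducible Weil characters, with $D\ge q^{jm/10}$. Each $|\zeta_i|^2$ is the permutation character on the vectors, or on the pairs of vectors, of the natural module, and has degree at most $q^{2m}$.

Therefore $\mathrm{End}(U)\cong U\otimes\overline U$ embeds in a permutation module on at most $q^{2jm}\le D^{20}$ points. By Frobenius reciprocity, $W$ has a nonzero vector fixed by a point stabilizer. ∎

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\pi$ be an irreducible projective unitary representation of a finite group $H$ on $V$. Then there is a subspace $V_0$ whose distinct $H$-translates are orthogonal and span $V$, such that $\mathrm{End}(V_0)$ has a frame of size at most $(\dim V_0)^{C_0}$ invariant under the stabilizer of $V_0$.*

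*Proof.* We induct on $\dim V$, the case of dimension one being trivial. Going up a chief series of $H$, let $N$ be the first term that does not act by scalars, and let $M$ be the preceding term. The elements of $N$ acting by scalars form a normal subgroup of $H$, which must equal $M$. The span $\mathcal C$ of $\pi(N)$ is a $*$-algebra normalized by $\pi(H)$.

**Step 1: the centre of $\mathcal C$ is nontrivial.** By irreducibility, $H$ permutes the minimal central projections transitively. The stabilizer of one of them acts irreducibly on its image. Apply induction to that action.

**Step 2: the centre is trivial.** Then $V=U\otimes V'$ with $\mathcal C=\mathrm{End}(U)\otimes I$ and $D=\dim U\ge2$. By the Skolem–Noether theorem, $\pi(h)=\pi_U(h)\otimes\pi'(h)$ for projective unitary representations $\pi_U$ and $\pi'$, both irreducible. Induction gives a subspace $V_0'\subseteq V'$ and a frame of $\mathrm{End}(V_0')$. We take $V_0=U\otimes V_0'$ and the tensor product of frames. It remains to find an $H$-invariant frame of $\mathrm{End}(U)$ of size at most $D^{C_0}$.

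*Suppose $N/M$ is an elementary abelian $p$-group.* For $h\in N\setminus M$, the nonscalar operator $\pi_U(h)$ fails to commute with some element of $\pi_U(N)$. Their commutator is a scalar, so $\operatorname{tr}\pi_U(h)=0$. Thus coset representatives of $N/M$ give an orthogonal basis of $\mathrm{End}(U)$, and $|N/M|=D^2$. Take all scalar multiples of these operators whose $p$-th power is $I$, and divide them by $\sqrt D$. This is an $H$-invariant frame of size $pD^2\le D^4$.

*Suppose $N/M=S_1\times\dots\times S_k$ with the $S_i$ nonabelian simple.* Let $\mathcal C_i$ be the span of the operators representing $S_i$. If $h\in H$ centralizes $S_i$, conjugation by $\pi(h)$ multiplies these operators by scalars. The scalars form a linear character of $S_i$, which is trivial. So $\pi(h)$ commutes with $\mathcal C_i$.

In particular, the $\mathcal C_i$ commute with one another. As they generate $\mathcal C$, their centres are trivial. Hence $U=\bigotimes U_i$ with $\mathcal C_i=\mathrm{End}(U_i)$. Moreover, the normalizer $H_1$ of $S_1$ acts on $\mathcal C_1$ through $\mathrm{Aut}\,S_1$.

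Decompose $\mathcal C_1$ into orthogonal irreducible $S_1$-modules, and choose a unit vector in each by Lemma 1. The union $F_1$ of their $H_1$-orbits is a frame of size $(\dim U_1)^{O(1)}$, by the bound on $\mathrm{Out}\,S_1$. Since $H$ permutes the $S_i$ transitively, $F_1$ has a well-defined conjugate $F_i\subseteq\mathcal C_i$. The set $F_1\otimes\dots\otimes F_k$ is an $H$-invariant frame of size $D^{O(1)}$. ∎

The dimension at least halves in each inductive step. So for $H\le S_n$, the tools of Section B.1 and the search in Lemma 1 carry out this construction in time $\exp(\log^{O(1)}(n\dim V))$.

**Lemma 3.** *Let $K\le H\le S_n$ with $r(H)\le r$. Every linear character $\chi$ of $K$ has order at most $(\Gamma_r[H:K])^{O(1)}$.*

*Proof.* The image of $\chi$ is cyclic, so its order divides the order of some permutation. This is at most $\exp O(\sqrt{n\ln n})$ by Landau (1903). It remains to prove the bound $(n^r[H:K])^{O(1)}$.

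For a finite group $A$, let $a(A)$ be the product of the orders of its abelian composition factors. Consider the subnormal series of $A$ in which every factor is abelian or a direct product of nonabelian simple groups. Let $b(A)$ be the minimum, over these series, of the product of the exponents of the abelian factors. Then:

1. Every linear character of $A$ has order at most $b(A)$, and $b(A)\le a(A)$.
2. If $A'\trianglelefteq A$, then $b(A')\le b(A)\le b(A')\,b(A/A')$.
3. If $A'\le A^k$ projects onto every factor, then $b(A')\le b(A)$.

The first two follow by taking images, intersections and concatenations of series. For the third, intersect $A'$ with the powers $A_i^k$ of the terms of an optimal series. An abelian factor gives a factor of no larger exponent. For a nonabelian factor, the projections of $A'\cap A_i^k$ are subnormal in $A$, so their images in $A_i/A_{i+1}$ are products of simple factors. The new factor is thus a subdirect product of nonabelian simple groups, hence a direct product of such groups.

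**Step 1: $b(H)\le n^{4r}$.** A primitive group $J$ of degree $m$ satisfies $a(J)\le m^4$ (Pyber, 1993, Theorem 2.10). In a transitive group, choose a minimal block $\Delta$ with $|\Delta|>1$. The kernel of the action on its translates is a subdirect power of a normal subgroup of a primitive group on $\Delta$. So this kernel has $b\le|\Delta|^4$. By induction, a transitive group of degree $m$ has $b\le m^4$. Applying property 2 to one orbit at a time gives the claim.

**Step 2: a point stabilizer $J_\alpha$ of a primitive group $J$ of degree $m$ has $a(J_\alpha)\le m^{O(1)}$.** The socle $\Sigma$ is transitive, so
$$a(J_\alpha)=a(\Sigma_\alpha)\,a(J/\Sigma)\le a(\Sigma_\alpha)\,m^4.$$
By the O'Nan–Scott theorem (Liebeck et al., 1988), $\Sigma_\alpha$ is trivial, a product of nonabelian simple groups, or a power $S_\beta^k$. In the last case $S$ is the socle of an almost simple primitive group of degree $m_0$, with point stabilizer $S_\beta$, and $m=m_0^k$. So it suffices to prove $a(S_\beta)\le m_0^{O(1)}$. By Liebeck (1984), $|S|<m_0^9$ except in the following actions.

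- $S$ is alternating and acts on subsets. Then $a(S_\beta)\le24^2$.
- $S$ is alternating and acts on partitions into $j\ge2$ equal blocks. Then $a(S_\beta)\le24^{j+1}$ and $m_0\ge2^{j-1}$.
- $S$ is classical over $\mathbb F_q$ and acts on subspaces, or on pairs of subspaces of complementary dimensions. (In characteristic two, symplectic groups are also viewed as odd-dimensional orthogonal groups.) The unipotent radical of $S_\beta$ has order at most $m_0$. The quotient consists of at most three classical factors and a remainder of order $q^{O(1)}$, and each classical factor has $a\le q^{O(1)}$. So $a(S_\beta)\le m_0q^{O(1)}\le m_0^{O(1)}$.

**Step 3.** Choose a chain $H=H_0>\dots>H_s=K$ with each term maximal in the preceding one. Let $N_i$ be the core of $H_{i+1}$ in $H_i$. Then $H_{i+1}/N_i$ is a point stabilizer in a primitive group of degree $[H_i:H_{i+1}]$, so
$$b(H_{i+1})\le b(N_i)\,a(H_{i+1}/N_i)\le b(H_i)\,[H_i:H_{i+1}]^{O(1)}.$$
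Multiplying gives $b(K)\le n^{4r}[H:K]^{O(1)}$. ∎

*Proof of Theorem 1.* Take $V_0$ and its frame $F$ from Lemma 2, and let $K$ be the stabilizer of $V_0$. Note that $[H:K]\le d$.

**Case 1: $\dim V_0\ge2$.** Take the traceless part of each element of $F$, and extend it by zero on $V_0^\perp$. Let $\Omega$ be the set of all $H$-conjugates of these operators, so $|\Omega|\le d^{C_0+1}$. Define $\rho(v)(\omega)=v^*\omega v$.

Property (a) is immediate. Property (d) holds with constant $4$, because $\|\omega\|_F\le1$. The sum of an $H$-orbit in $\Omega$ is scalar by Schur's lemma and is traceless, which gives (b).

For (c), by (a) we may assume that the component $v_0$ of $v$ in $V_0$ has $\|v_0\|^2\ge\|v\|^2/d$. The traceless part of $v_0v_0^*$ has squared norm at least $\|v_0\|^4/2$. The frame inequality then gives $\|\rho(v)\|_\infty^2\ge\|v_0\|^4/(2|F|)$.

**Case 2: $V_0=\mathbb Cu$ with $\|u\|=1$.** The group $K$ acts on $u$ by a linear character $\chi$. If $\chi$ is trivial, put $L=1$. Otherwise put $L=\mathrm{ord}(\chi)/p$ for a prime $p$ dividing $\mathrm{ord}(\chi)$; necessarily $p\le n$. Let $K_0=\ker\chi^L$ and $\Omega=H/K_0$, so $|\Omega|\le nd$. Define
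$$\rho(v)(hK_0)=\phi(v^*\pi(h)u),\qquad\phi(w)=w^L/|w|^{L-1},\quad\phi(0)=0.$$
Replacing $h$ by $hk$ with $k\in K$ multiplies the value by $\chi(k)^L$. So $\rho$ is well defined, and (a) is immediate.

If $\chi$ is nontrivial, so is $\chi^L$, and the values sum to zero on each coset of $K$. If $\chi$ is trivial, (b) follows from $\sum_h\pi(h)u=0$. The translates of $u$ include an orthonormal basis, so $\|\rho(v)\|_\infty\ge\|v\|/\sqrt d$, which gives (c). Finally, $\phi$ is $L$-Lipschitz, since it preserves moduli and multiplies arguments by $L$. So (d) follows from Lemma 3. ∎

### B.3 Proof of Theorem 2

Every expectation is estimated by an average over fresh samples. By Hoeffding's inequality and a union bound, all estimates have their stated accuracy with probability $0.995$, at a logarithmic extra cost. In the analysis we replace any inaccurate estimate by the exact value. This changes the run only on the exceptional event.

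Fix $H\le S_n$ and let $P_H=\mathbb E_{h\in H}\,hP$ be the law of $H$-augmented data. For a query $\varphi$, put $\psi_\varphi(h)=\mathbb E_P\,\varphi(hz)$. Its mean $\bar\psi_\varphi$ over $H$ is the expectation of $\varphi$ under $P_H$.

**Lemma 4.** *Suppose $H$ contains an element that is not a $2\epsilon$-symmetry of $P$. Run the test on a uniform $g\in H$, answering for $P_H$ with accuracy $1/(2T)$. Pad its queries to $T$ with zero functions, and choose one of them, $\varphi$, uniformly. Then $\mathrm{Var}_H\,\psi_\varphi\ge\eta$ with probability at least $\eta$.*

*Proof.* The function $\delta(g)=\mathrm{dist}(gP,P)$ is subadditive and invariant under inversion. If $\delta(g_0)>2\epsilon$, then for each $g$ at least one of $\delta(g)$ and $\delta(g_0g)$ exceeds $\epsilon$. So $\delta>\epsilon$ on at least half of $H$.

Draw $h\in H$ uniformly and independently of the run. Since $\mathrm{dist}(ghP,hP)=\delta(h^{-1}gh)$, with probability at least $1/2$ the input $g$ is not an $\epsilon$-symmetry of $hP$. Fix such a pair $(g,h)$.

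Our run rejects with probability at most $1/3$, because $gP_H=P_H$. Call a query *deviant* if $|\psi_\varphi(h)-\bar\psi_\varphi|>1/(2T)$. Consider a second run that agrees with ours until the first deviant query, and from then on receives exact answers for $hP$. This is a legal run for $hP$, so it rejects with probability at least $2/3$. Hence our run asks a deviant query with probability at least $1/3$.

Averaging over $g$ and $h$, the queries $\varphi_1,\dots,\varphi_T$ satisfy
$$\mathbb E\sum_{t}\mathrm{Var}_H\,\psi_{\varphi_t}=\mathbb E\sum_t\big(\psi_{\varphi_t}(h)-\bar\psi_{\varphi_t}\big)^2\ge\frac16\cdot\frac1{4T^2}.$$
A uniformly chosen query therefore has expected variance at least $2\eta$. The variance is at most $1$, and the claim follows. ∎

Write $\psi=\psi_\varphi$. For an irreducible unitary representation $\pi$ of $H$, with dimension $d_\pi$ and character $\chi_\pi$, put $\hat\psi(\pi)=\mathbb E_h\,\psi(h)\pi(h)^*$. For $g\in\mathrm{Sym}(P)\cap H$ we have $\psi(hg)=\psi(h)$, and therefore
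$$\pi(g)\hat\psi(\pi)=\hat\psi(\pi).\tag{1}$$

**Lemma 5.** *If $\mathrm{Var}_H\,\psi\ge\eta$, then $\|\hat\psi(\pi)\|_F^2\ge\eta^2/B$ for some nontrivial $\pi$.*

*Proof.* Let $p=dP/dR$. Invariance of $R$ gives
$$\psi(ab^{-1})=\int\varphi(az)\,p(bz)\,dR(z).$$
So the matrix $\big(\psi(ab^{-1})/|H|\big)_{a,b\in H}$ is an average of rank-one matrices. Its trace norm is at most $\int(\mathbb E_b\,p(bz)^2)^{1/2}dR\le\sqrt B$.

This matrix represents convolution by $\psi$. Its singular values are those of the $\hat\psi(\pi)$, each repeated $d_\pi$ times. By Parseval's identity,
$$\eta\le\sum_{\pi\ne1}d_\pi\|\hat\psi(\pi)\|_F^2\le\sqrt B\,\max_{\pi\ne1}\|\hat\psi(\pi)\|_{\rm op}.\qquad∎$$

**Lemma 6.** *With $(nT/\theta)^{O(1)}$ samples and time, one can construct a list of irreducible representations of $H$ that contains every $\pi$ with $\|\hat\psi(\pi)\|_F^2\ge\theta$ and only $\pi$ with $\|\hat\psi(\pi)\|_F^2\ge\theta/2$. Each has dimension at most $2/\theta$ and can be evaluated in time $(n/\theta)^{O(1)}$.*

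*Proof.* The function $a\mapsto\psi(ac)$ has Fourier coefficients $\pi(c)\hat\psi(\pi)$. Applying Parseval's identity in $a$ and Schur's lemma in $b$ gives
$$\Psi(k):=\mathbb E_{a,b\in H}\,\psi(akb)\psi(ab)=\sum_\pi\|\hat\psi(\pi)\|_F^2\,\chi_\pi(k).$$
For $K\le H$ and an irreducible representation $\nu$ of $K$, define
$$w_K(\nu)=\mathbb E_{k\in K}\,\Psi(k)\overline{\chi_\nu(k)}=\sum_\pi\|\hat\psi(\pi)\|_F^2\,[\pi|_K:\nu],$$
where the bracket denotes multiplicity. These weights have four properties.

- $w_H(\pi)=\|\hat\psi(\pi)\|_F^2$.
- $\sum_\nu d_\nu w_K(\nu)=\Psi(1)\le1$.
- If $K'\le K$ and $\nu'$ occurs in $\nu|_{K'}$, then $w_{K'}(\nu')\ge w_K(\nu)$.
- $w_K(\nu)$ is the mean of $\varphi(akbz)\,\varphi(abz')\,\overline{\chi_\nu(k)}$ for independent $z,z'\sim P$. This variable is bounded by $d_\nu$.

Take the point stabilizer chain $1=K_0\le\dots\le K_n=H$, whose indices are at most $n$. Start with the trivial representation of $K_0$. Given the list for $K_i$, induce its members to $K_{i+1}$, decompose them, and remove duplicates. Estimate each weight to within $\theta/4$, and keep the representations whose estimate is at least $3\theta/4$.

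By the third property and Frobenius reciprocity, every representation of weight at least $\theta$ is retained at every level. By the second, each list has total dimension at most $2/\theta$. For each listed representation we store the matrices of the at most $n^2$ coset representatives of the chain. Every group element is an efficiently computable product of at most $n$ of these. ∎

**Lemma 7.** *Suppose $r(H)\le r$ or $\Gamma_r<n^r$. Given a nontrivial $\pi$ from the list of Lemma 6, one can compute a proper subgroup $H'<H$ containing $\mathrm{Sym}(P)\cap H$. This takes $(\Gamma_r/\theta)^{O(1)}$ samples and $\Gamma_r^{O(1)}\exp(\log^{O(1)}(nT/\theta))$ time.*

*Proof.* Let $d=d_\pi$, and take $\Omega$ and $\rho$ from Theorem 1. If $\Gamma_r<n^r$ then $\Gamma_n=\Gamma_r$, so in both cases the constant $L\ge1$ in part (d) is at most $(\Gamma_rd)^{O(1)}$.

Every column of $\hat\psi(\pi)$ has norm at most $1$, and some column has squared norm at least $\theta/(2d)$. For that column, part (c) gives $\|\rho(v)\|_\infty\ge\kappa$, where $\kappa=\theta/(nd)^{O(1)}$.

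For each column $v$, compute an estimate $\tilde v$ within $\tau=\kappa/(5L|\Omega|)$ by averaging $\varphi(hz)\pi(h)^*$. Join two points of the same $H$-orbit in $\Omega$ if their values under $\rho(\tilde v)$ differ by at most $2L\tau$. By (1) and part (a), $\rho(v)$ is constant on the orbits of $\mathrm{Sym}(P)\cap H$. So that group preserves each connected component.

Along an edge, $\rho(v)$ changes by at most $4L\tau$. If every $H$-orbit is connected, part (b) therefore gives $\|\rho(v)\|_\infty\le4L\tau|\Omega|<\kappa$. Hence, for some column, there is a component $\Delta$ that is a proper subset of an $H$-orbit. Let $H'$ be its stabilizer, computed by Babai's algorithm on $[n]\sqcup\Omega$. ∎

*Proof of Theorem 2.* There are $\Gamma_r^{O(1)}$ seeds. For each seed, $H$ decreases at most $\log_2n!<n^2$ times. After step 2 every nontrivial orbit of $H$ meets $\mathcal I$, so Lemma 7 applies. The stated resource bounds follow.

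For (a), suppose that at step 3 the group $H$ contains an element that is not a $2\epsilon$-symmetry. By Lemmas 4–6, each repetition lists a nontrivial representation with probability at least $\eta$. So step 4 is reached with this $H$ with probability at most $\exp(-10n)$. A union bound over at most $2^nn^2$ rounds gives failure probability below $0.005$.

For (b), consider a seed meeting every nontrivial orbit of $G$. If $G\le H$, every point moved by $G$ lies in $H\mathcal I$, so step 2 preserves the inclusion $G\le H$. So does Lemma 7. The group output for this seed therefore contains $G$. ∎

### B.4 Proofs of the corollaries and Remark 1

*Corollary 1.* Run the learner, clip its output $\hat f$ to $[-1,1]$, and submit the query
$$\tfrac14\big[(y-\hat f(gx))^2-(y-\hat f(x))^2\big].$$
Its mean is zero under every $g$-invariant distribution, whatever $\hat f$ is. Now suppose the data follow a relabelling $P_{f'}$ with $\|f'\circ g-f'\|>\epsilon$, and the learner succeeds. Then the mean is
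$$\tfrac14\big(\|f'-\hat f\circ g\|^2-\|f'-\hat f\|^2\big)\ge\tfrac14\big((3\epsilon/4)^2-(\epsilon/4)^2\big)=\epsilon^2/8.$$
Use tolerance $\epsilon^2/20$, and reject if the answer exceeds $\epsilon^2/16$. For the second assertion, apply Theorem 2 with $\epsilon=2\gamma/5$. ∎

*Remark 1.* Permuting the input weights preserves the law of the initialization and of the noise. It carries the training run for $f$ to the run for a relabelling of $f$. So the success probability is the same for all relabellings.

Suppose that $J$ gradient coordinates are computed in total, each with noise variance $\nu^2$. Replacing them by SQ answers of tolerance $\tau$ changes the law of the trajectory by at most $J\tau^2/(2\nu^2)$ in Kullback–Leibler divergence. By Pinsker's inequality, an inverse-polynomial $\tau$ leaves success probability at least $2/3$. ∎

*Corollary 2.* Let $\bar f=\mathbb E_{h\in H}\,f\circ h^{-1}$, let $f_h=f\circ h^{-1}-\bar f$, and let $A=\mathbb E_h\,f_h\otimes f_h$ be the covariance operator on $L^2(\mu)$. Every query has the form $a(x)+y\,b(x)$ with $|b|\le1$, and
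$$\mathrm{Var}_H\,\psi=\langle b,Ab\rangle\le\|A\|_{\rm op}.$$
The proof of Lemma 4 does not use the running time of the test. So $\|A\|_{\rm op}\ge\eta$ whenever $H$ contains an element that is not a $2\epsilon$-symmetry.

Now take the query $yf(x)$. Since $\bar f\perp f_h$, its variance is
$$\mathbb E_h\langle f_h,f-\bar f\rangle^2=\mathbb E_{h,h'}\langle f_h,f_{h'}\rangle^2=\operatorname{tr}A^2\ge\eta^2.$$
Run Algorithm 1 with this single query, and with $\eta^2$ in place of $\eta$. ∎

### B.5 Proof of Theorem 3

**Step 1: Construction.** Put $m=k^2$. Index the coordinates by triples $(j,l,u)$ with $j\in\mathbb Z_k$, $l\in[r]$ and $u\in\mathbb Z_{p_l}$. For large $k$ every $p_l$ is below $2k$, so $k^2\le n\le k^3$.

Define two directed graphs on the coordinates. The graph $E_1$ has the edges $(j,l,u)\to(j,l,u+1)$. The graph $E_2$ has all edges $(j,l,u)\to(j+1,l',u')$. Since the $p_l$ are distinct, their common automorphism group $H_0$ consists of the maps
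$$h_{\delta,w}:(j,l,u)\mapsto(j+\delta,\ l,\ u+w_{j+\delta}),\qquad\delta\in\mathbb Z_k,\ w\in\mathbb Z_Q^k.$$

For $x$ with distinct coordinates, define the following.

- $\alpha(x)$ and $\beta(x)$ are the positions of the largest and second largest coordinates, and $j(x)$ is the first entry of $\alpha(x)$.
- $t(x)\in\mathbb Z_Q^k$ is determined by letting $t_j\bmod p_l$ be the $u$ that maximizes $x_{(j,l,u)}$.
- $I(x)=\lceil(m+2)(\max x)^n\rceil$. This is $S_n$-invariant, uniform on $[m+2]$, and independent of the ordering of the coordinates.

The map $h_{\delta,w}$ sends $(j,t)$ to $(j+\delta,X^\delta t+w)$, where $X$ acts as the cyclic shift. Hence $I$, $j$ and $t$ are independent and uniform.

Define additive characters of $\mathcal R$ by $\xi_j(w)=\exp\big(2\pi\sqrt{-1}\,(w_j-w_{j+1})/Q\big)$. They satisfy $\xi_{j+\delta}(X^\delta w)=\xi_j(w)$. For $a\in\mathcal R^m$ and $s\in\mathcal R$, put
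$$f_{a,s}(x)=\begin{cases}\operatorname{Re}\,\xi_{j(x)}\big(a_i(t(x)-s)\big)&\text{if }I(x)=i\le m,\\ \mathbf 1\big[(\alpha(x),\beta(x))\in E_i\big]&\text{if }I(x)=m+i,\ i\in\{1,2\}.\end{cases}$$

Call $a$ *good* if for every nonzero $w\in\mathcal R$ there is an $i$ with $\operatorname{Re}\xi_0(a_iw)\le1/2$. The family consists of the $f_{a,s}$ with $a$ good.

For $w\ne0$, the character $b\mapsto\xi_0(bw)$ is nontrivial, because its values at the powers of $X$ are the numbers $\xi_j(w)$. It has mean zero, so its real part is at most $1/2$ with probability at least $1/3$. A uniform $a$ is therefore good except with probability $Q^k(2/3)^m=o(1)$.

**Step 2: The symmetry group.** Let
$$G_s=\{h_{\delta,w}:X^\delta s+w=s\text{ in }\mathcal R\}.$$
An element of $G_s$ sends $(j,t-s)$ to $(j+\delta,X^\delta(t-s))$, so it preserves $f=f_{a,s}$. The group $G_s$ is conjugate by a translation to $G_0\cong\mathbb Z_k\times\mathbb Z_Q$. It is therefore cyclic, with $r$ orbits of the distinct sizes $kp_l$.

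If $g\notin H_0$, some ordered pair changes its membership in $E_1$ or $E_2$. Then $\|f\circ g-f\|^2\ge1/((m+2)n^2)$.

If $g\in H_0\setminus G_s$, write $g=g'h_{0,w}$ with $g'\in G_s$ and $w\ne0$ in $\mathcal R$. Choose $i$ such that the character $\zeta=\xi_0(a_i\,\cdot)$ has $\operatorname{Re}\zeta(w)\le1/2$. On the event $\{I=i,\ j=0\}$,
$$f\circ g-f=\operatorname{Re}\big[\zeta(t-s)(\zeta(w)-1)\big].$$
As $Q$ is odd, $\zeta^2$ is nontrivial. The conditional mean square is thus $|\zeta(w)-1|^2/2\ge1/2$, and $\|f\circ g-f\|^2\ge1/(2k(m+2))$. Both bounds are at least $n^{-4}$, which proves (a).

**Step 3: The learner.** For each ordered pair of positions and each $i\in\{1,2\}$, query $y$ times the indicator that $I=m+i$ and $(\alpha,\beta)$ is that pair. With inverse-polynomial tolerance, this reveals the relabelled graphs $E_1$ and $E_2$ exactly.

Following their edges, rename the coordinates so that both graphs take their standard form. The target is now $f_{a,s}\circ h$ for some $h\in H_0$, and this equals $f_{a,s'}$ for some $s'$.

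On each event $\{I=i,\ j(x)=j\}$ the target is $\operatorname{Re}[\lambda\,\xi_j(a_it)]$ for an unknown $\lambda$ with $|\lambda|=1$. If the character $\xi_j(a_i\,\cdot)$ is trivial, the target equals $1$ there. Otherwise the conditional mean of $y\,\overline{\xi_j(a_it)}$ is $\lambda/2$, so two queries estimate $\lambda$ to within $\epsilon$. This proves (b).

**Step 4: The reduction.** Given a Ring-LWE instance $(a_i,b_i)$, define $\tilde f$ like $f_{a,s}$, with $a_it-b_i$ in place of $a_i(t-s)$. We can sample from $P_{\tilde f}$ without knowing $s$.

Pointwise, $|\tilde f-f_{a,s}|\le4\pi k^C/Q$. Also $Q\ge k^r$ and $n^{r/6}\le k^{r/2}$. So the laws of $n^{r/6}$ samples from the two distributions differ in total variation by at most $2\pi k^{C-r/2}=o(1)$.

An algorithm as in (c), run on the simulated samples, would therefore output generators of $G_s$ with probability $2/3-o(1)$. Some generator has $\delta\ne0$, and a power of it is $h_{1,w}$ with $w=(1-X)s$ in $\mathcal R$. The element $1-X$ is a unit, because $\mathcal R/(1-X)=\mathbb Z_Q/k\mathbb Z_Q=0$. So we recover $s$ in total time $2^{n^{c/4}}n^{O(1)}\le2^{k^c}$, contradicting Assumption 1. ∎
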